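# Strong consistency without truncation and exact error rates for the diagonal componentwise ARH(1) estimator

Claude

*Autonomous unpublished manuscript*

**Summary**

The diagonal componentwise estimator of the autocorrelation operator of an ARH(1) process is known to be strongly consistent when the number $k_n$ of empirical eigenvectors grows slowly in relation to the spectral gaps. We show that this restriction can be removed for Gaussian innovations and, more generally, under a finite-entropy condition. Every $k_n\to\infty$ is admissible for every spectrum, including $k_n=n$ and data-driven choices. The Hilbert–Schmidt property of the autocorrelation operator is necessary for this conclusion. For arbitrary innovations with four moments a restriction remains, and its order is found up to a logarithm. For regular Gaussian models, the error is asymptotic to $(2\ln k_n/n)^{1/2}$, and the estimator attains the minimax risk, constant included.

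## 1. Introduction

Functional time series models describe curves observed successively in time. Fitting them involves inverting a compact operator, and their asymptotic theory has therefore been built around a regularization parameter. This paper studies a standard estimator for which that parameter turns out to be dispensable.

For autoregressive Hilbertian processes of order one (ARH(1) processes), Bosq (2000) proved the strong consistency of a componentwise estimator based on $k_n$ empirical eigenvectors. Mean-square rates were given by Guillas (2001). Hörmann & Kidziński (2015) obtained weak consistency in operator norm with a data-driven rule retaining $o(n^{1/6})$ components.

When the autocorrelation and autocovariance operators share their eigenvectors, only diagonal coefficients need to be estimated. Álvarez-Liébana et al. (2017) treated known eigenvectors. For unknown eigenvectors, Álvarez-Liébana (2017, Proposition 2) proved strong consistency in operator norm. Besides four moments, that result requires, among other conditions,

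$$
\frac1{C_{k_n}}\sum_{j=1}^{k_n}\frac{1}{\min_{l\ne j}|C_j-C_l|}=O\big(n^{1/4}(\ln n)^{-\beta}\big),\qquad \beta>\tfrac12, \tag{1}
$$

where the $C_j$ are the eigenvalues of the autocovariance operator. No rate was derived for this estimator, and the curve $n^{-1/3}(\ln n)^{0.95}$ was fitted to Gaussian simulations. That proposition is the result improved here. Ruiz-Medina & Álvarez-Liébana (2019) later considered the trace norm and a singular-value-based estimator, again under gap conditions.

Another line of work, which also covers non-diagonal operators, replaces truncation by a penalty. Caponera & Panaretos (2022) and Zhao (2026) derived rates for Tikhonov estimators under source conditions. Mas & Roche (2026) established minimax prediction rates for a ridge estimator. In all three papers the penalty must be tuned. For high-dimensional series, commuting coefficients appear in Liu et al. (2015) and Namdari et al. (2025), where the target is a spectral distribution.

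Our starting point is that each diagonal coefficient is the lag-one autocorrelation of an eigenvector of the $n\times n$ Gram matrix. High-order eigenvectors cannot be controlled by perturbation theory. They are, however, close enough to uniformly distributed for their autocorrelations to vanish simultaneously.

Several ingredients are borrowed. Rotation invariance of Wishart matrices, and the transfer of exponential bounds by a change of measure, are classical. The contraction argument in Lemma 3 adapts that of Jirak & Wahl (2023). Resampling along group orbits appears in Liu & Sabatti (2000). The minimax lower bound follows the scheme of Korostelev (1993), and Proposition 2 is related to the spurious factors of Onatski & Wang (2021).

Section 2 describes the framework. Sections 3 and 4 state the consistency results and the rates, and Section 5 compares them with earlier conditions. All proofs are in the Supplementary Material (Sections S.1–S.4).

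## 2. The diagonal ARH(1) model and its componentwise estimator

Let $H$ be an infinite-dimensional real separable Hilbert space, and write $x\otimes y=\langle x,\cdot\rangle y$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Consider the stationary ergodic solution of

$$
X_i=\rho(X_{i-1})+\varepsilon_i,\qquad \|\rho\|<1,\quad i\in\mathbb Z,
$$

where the $\varepsilon_i$ are i.i.d. and centred, with $\mathrm E\|\varepsilon_0\|^2<\infty$. The first three assumptions are those of Álvarez-Liébana (2017).

**Assumption A1.** $C=\mathrm E\{X_0\otimes X_0\}=\sum_jC_j\,\phi_j\otimes\phi_j$, where $\{\phi_j\}$ is an orthonormal basis and $C_1>C_2>\dots>0$.

**Assumption A2.** $\rho=\sum_j\rho_j\,\phi_j\otimes\phi_j$, with $\sum_j\rho_j^2<\infty$.

**Assumption A3.** $\mathrm E\|X_0\|^4<\infty$.

The innovation covariance $C_\varepsilon=C-\rho C\rho$ has eigenvalues $\sigma_j^2=C_j(1-\rho_j^2)$. Let $\Pi_m$ project onto the span of $\phi_1,\dots,\phi_m$. Denote by $\mu$ the law of $\varepsilon_0$, and by $\nu_m$ the law of $\Pi_m\varepsilon_0+\sum_{j>m}\sigma_jg_j\phi_j$, where the $g_j$ are i.i.d. standard normal and independent of $\varepsilon_0$.

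**Assumption B1.** The relative entropy $\mathrm{KL}(\mu\,|\,\nu_{m_0})$ is finite for some $m_0\ge0$.

This assumption allows finitely many scores to have an arbitrary law, so it does not imply A3. It holds whenever $\mu$ has finite entropy relative to some Gaussian measure on $H$. Indeed, in each finite-dimensional projection, the Gaussian law with matching moments minimizes the entropy.

Given $X_0,\dots,X_{n-1}$, with $n\ge2$, set

$$
\mathcal C_n=\frac1n\sum_{i=0}^{n-1}X_i\otimes X_i,\qquad \mathcal D_n=\frac1{n-1}\sum_{i=0}^{n-2}X_i\otimes X_{i+1}.
$$

Let $C_{n,1}\ge C_{n,2}\ge\dots$ and $\phi_{n,j}$ be the eigenvalues and orthonormal eigenvectors of $\mathcal C_n$. For $1\le k\le n$, the diagonal componentwise estimator is

$$
\widetilde\rho_k=\sum_{j=1}^k\widetilde\rho_{n,j}\,\phi_{n,j}\otimes\phi_{n,j},\qquad
\widetilde\rho_{n,j}=\frac{\langle\mathcal D_n\phi_{n,j},\phi_{n,j}\rangle}{C_{n,j}},
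$$

with $0/0=0$. We write $\mathcal E_n(k)=\|\widetilde\rho_k-\rho\Pi_k\|$.

## 3. Strong consistency when the eigenvectors are unknown

### 3.1 Removal of the truncation conditions

The following is the main result.

**Proposition 1.** *Under Assumptions A1, A2 and B1, $C_{n,n}>0$ a.s., and*

$$
\max_{1\le k\le n}\|\widetilde\rho_k-\rho\Pi_k\|\longrightarrow0\quad a.s.
$$

*Consequently, for any $k_n\le n$, possibly depending on the data, $\|\widetilde\rho_{k_n}-\rho\|\to0$ a.s. if and only if $\sup_{j>k_n}|\rho_j|\to0$ a.s. In particular, every $k_n\to\infty$ gives strong consistency, including $k_n=n$.*

A non-compact $\rho$ cannot be approximated by finite-rank estimators. The next result shows that no compact operator outside the Hilbert–Schmidt class can be admitted either, however slowly $k_n$ grows.

**Proposition 2.** *Let $\rho$ be compact and self-adjoint, with $\|\rho\|<1$, but not Hilbert–Schmidt. Let $k_n\le n$ be any deterministic sequence tending to infinity. There is an operator $C$, satisfying A1 and commuting with $\rho$, for which the Gaussian ARH(1) process satisfies*

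$$
\limsup_n\|\widetilde\rho_{k_n}-\rho\|\ge1-\|\rho\|\quad a.s.
$$

### 3.2 Arbitrary innovations with four moments

Without B1 some truncation is needed, although the gaps still play no role.

**Proposition 3.** *(i) Assume A1–A3. If $k_n\to\infty$ and $C_{k_n}\ge n^{-1/2}(\ln n)^\beta$ eventually, for some $\beta>1/2$, then $\|\widetilde\rho_{k_n}-\rho\|\to0$ a.s.*

*(ii) For every positive sequence $\epsilon_n\to0$, there are a process satisfying A1–A3 and a sequence $k_n\to\infty$, with $C_{k_n}\ge\epsilon_nn^{-1/2}$ eventually, such that $\limsup_n\|\widetilde\rho_{k_n}-\rho\|\ge1/12$ a.s.*

Condition (1) forces $C_{k_n}\ge n^{-1/8}$ eventually. Thus part (i), whose proof is elementary, contains the earlier operator-norm result under its own assumptions. Part (ii) shows that the exponent $1/2$ is optimal, and that B1 cannot be replaced by A3 in Proposition 1.

**Remark.** We always have $\|\widetilde\rho_k\|\le2$, by (S1) below, and the variables $\|X_{n-1}\|^2$ are uniformly integrable. Consistency of the estimator therefore gives $\mathrm E\|(\widetilde\rho_{k_n}-\rho)(X_{n-1})\|^2\to0$. The plug-in predictor is also strongly consistent if $\|X_0\|$ is bounded.

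For unbounded processes, almost sure convergence of the predictor, also asserted in Álvarez-Liébana (2017), needs a further condition. For a Gaussian process with $\rho$ of infinite rank and any fixed $k$, ergodicity gives $\|(\widetilde\rho_k-\rho)(X_{n-1})\|>1$ infinitely often. This persists if $k_n$ increases slowly enough. Proposition 4 supplies a sufficient condition.

## 4. Exact error and minimax optimality

Fix $a>1$, $b>1$, $R>0$ and $\bar\rho\in(0,1)$.

**Assumption B2.** The innovations are Gaussian, $j^aC_j$ is non-increasing, and $|\rho_j|\le\min(\bar\rho,Rj^{-b})$.

Both polynomial and exponential spectra are allowed. Let $\mathcal P$ be the class of processes satisfying A1, A2 and B2, with arbitrary eigenvectors, and put $\omega_n=(\ln n/n)^{1/2}$.

**Proposition 4.** *(i) There is a constant $K$ such that, throughout $\mathcal P$,*

$$
P\Big(\max_{k\le n}\mathcal E_n(k)>K\omega_n\Big)\le Kn^{-3}.
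$$

*Hence, for any possibly random $k_n\in[n^{1/(2b)},n]$, almost surely*

$$
\|\widetilde\rho_{k_n}-\rho\|=O(\omega_n),\qquad \|(\widetilde\rho_{k_n}-\rho)(X_{n-1})\|=O(n^{-1/2}\ln n).
$$

*(ii) For every deterministic $k_n\in[n^{1/(2b)},n]$,*

$$
\sup_{\mathcal P}\ \mathrm E\left|\sqrt{\frac{n}{2\ln k_n}}\;\|\widetilde\rho_{k_n}-\rho\|-1\right|\longrightarrow0.
$$

**Proposition 5.** *With the infimum taken over all estimators,*

$$
\inf_{\widehat\rho}\ \sup_{\mathcal P}\ \mathrm E\|\widehat\rho-\rho\|\sim\sqrt{\frac{\ln n}{b\,n}}.
$$

*The same holds when $C$ is fixed and known. This risk is attained asymptotically by $\widetilde\rho_{k_n}$ with $k_n=\lceil n^{1/(2b)}\rceil$.*

Thus estimating the eigenvectors has no first-order cost. The untruncated estimator needs no knowledge of $a$, $b$ or $R$, and loses exactly the factor $\sqrt{2b}$.

## 5. Comparative study: admissible truncation and rates

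The diagonal Gaussian scenarios of Álvarez-Liébana (2017) take $C_j=c_1j^{-a}$ and $\rho_j=c_2j^{-11/10}$, and so satisfy B2. The table gives the largest admissible order of $k_n$, up to logarithms.

| Result | Innovations | General $a$ | $a=3/2$ |
|---|---|---|---|
| Álvarez-Liébana (2017) | four moments | $n^{1/(8a+8)}$ | $n^{1/20}$ |
| Proposition 3 | four moments | $n^{1/(2a)}$ | $n^{1/3}$ |
| Proposition 1 | Assumption B1 | $n$ | $n$ |

In these scenarios, every $k_n\ge n^{5/11}$ gives the almost sure rate $(\ln n/n)^{1/2}$. Under (1) with $a=3/2$, the rank constraint alone keeps the error above a multiple of $n^{-11/200}$. Rates for $b\le1$, and the logarithmic gap in Proposition 3, are not settled here.

# Supplementary Material

## S.1. Preliminaries

Let $e_0,\dots,e_{n-1}$ be the canonical basis of $\mathbb R^n$, and let $P_F$ be the orthogonal projection onto a subspace $F$. Define

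$$
z_l=C_l^{-1/2}\big(\langle X_i,\phi_l\rangle\big)_{0\le i<n},\qquad
G=\big(\langle X_i,X_{i'}\rangle\big)_{i,i'}=\sum_lC_lz_lz_l^T.
$$

If $C_{n,j}>0$, then $u_j=(nC_{n,j})^{-1/2}(\langle X_i,\phi_{n,j}\rangle)_i$ is a unit eigenvector of $G$, with eigenvalue $nC_{n,j}$.

Let $\Sigma$ be the symmetric matrix with $u^T\Sigma u=\sum_{i=0}^{n-2}u(i)u(i+1)$. Its eigenvalues are $\cos(\pi j/(n+1))$, $1\le j\le n$. Also $\operatorname{tr}\Sigma=0$ and $2\operatorname{tr}\Sigma^2=n-1$. By definition of the estimator,

$$
\widetilde\rho_{n,j}=\frac n{n-1}s_j,\qquad s_j:=u_j^T\Sigma u_j\in[-1,1]. \tag{S1}
$$

The ergodic theorem gives $\mathcal C_n\to C$ and $\mathcal D_n\to\rho C$ a.s. in Hilbert–Schmidt norm. Each $C_j$ is simple, so $C_{n,j}$, $\phi_{n,j}\otimes\phi_{n,j}$ and $\widetilde\rho_{n,j}$ are strongly consistent for fixed $j$. Therefore, for fixed $J$, almost surely

$$
\limsup_n\max_{k\le k_n}\mathcal E_n(k)\le\limsup_n\max_{J<j\le k_n}|s_j|+\sup_{j>J}|\rho_j|. \tag{S2}
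$$

We also use concentration on the sphere (Ledoux, 2001). If $w$ is uniform on the unit sphere of $\mathbb R^N$, $N\ge3$, and $f$ is $L$-Lipschitz, then

$$
\mathrm Ee^{f(w)-\mathrm Ef(w)}\le e^{L^2/(2N-4)},\qquad
P(|f(w)-\mathrm Ef(w)|>t)\le2e^{-(N-2)t^2/(2L^2)}. \tag{S3}
$$

## S.2. Proofs of the consistency results

### S.2.1. Proof of Proposition 1

*Step 1: a reference law.* Put $\mathcal H_m=\mathrm{KL}(\mu\,|\,\nu_m)$. For $m\ge m_0$, the chain rule gives

$$
\mathcal H_{m_0}=\mathrm{KL}(\mu\circ\Pi_m^{-1}\,|\,\nu_{m_0}\circ\Pi_m^{-1})+\mathcal H_m.
$$

The first term on the right increases to $\mathcal H_{m_0}$, because the projections generate the Borel $\sigma$-field. Hence $\mathcal H_m\to0$.

Fix $m\ge\max(m_0,1)$. Let $Q$ be the law of the Markov chain with the same initial distribution as $X$, which moves from $x$ to $\rho\Pi_mx$ plus an independent variable of law $\nu_m$. Under $Q$, the coordinates $j>m$ are independent Gaussian white noises from time 1 onwards. Write

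$$
\theta_{ij}=\rho_j\langle X_{i-1},\phi_j\rangle/\sigma_j,\qquad \xi_{ij}=\langle\varepsilon_i,\phi_j\rangle/\sigma_j.
$$

By A2, $\mathrm E\sum_j\theta_{ij}^2=\sum_j\rho_j^2/(1-\rho_j^2)<\infty$. Apply the Cameron–Martin formula to each transition. The true law $P$ of $(X_0,\dots,X_{n-1})$ has a density $L_n$ with respect to $Q$, and $P$-a.s.

$$
\ln L_n=\sum_{i=1}^{n-1}\Big[\ln\frac{d\mu}{d\nu_m}(\varepsilon_i)+\sum_{j>m}\big(\theta_{ij}\xi_{ij}+\tfrac12\theta_{ij}^2\big)\Big].
$$

The variables $(\xi_{ij})_j$ are centred, orthonormal and independent of $X_{i-1}$. Thus $\sum_j\theta_{ij}\xi_{ij}$ converges in $L^2(P)$ and has mean zero. By the ergodic theorem,

$$
\frac{\ln L_n}{n}\longrightarrow d_m:=\mathcal H_m+\frac12\sum_{j>m}\frac{\rho_j^2}{1-\rho_j^2}\quad P\text{-a.s.}, \tag{S4}
$$

and $d_m\to0$ as $m\to\infty$.

Since $\mu\ll\nu_m$, the law $\mu$ charges no finite-dimensional affine subspace. Hence $X_0,\dots,X_{n-1}$ are a.s. linearly independent, and $C_{n,n}>0$.

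The spectrum of $G$ is simple $Q$-a.s., and so $P$-a.s. To see this, fix all scores except the Gaussian ones with times $1,\dots,n-1$ and indices $m+1,\dots,m+n-1$. The discriminant of the characteristic polynomial of $G$ is a polynomial in this array. It is non-zero at $t\operatorname{diag}(1,\dots,n-1)$ for large $t$, since $G/t^2\to\operatorname{diag}(0,1,4,\dots,(n-1)^2)$.

*Step 2: rotation invariance.* Let $F=\operatorname{span}(e_0,z_1,\dots,z_m)$ and $p_j=P_Fu_j$. Under $Q$, condition on $X_0,z_1,\dots,z_m$. The law of $G$ is then invariant under conjugation by orthogonal matrices fixing $F$ pointwise.

Applying an independent Haar element of this group shows that $s_j-p_j^T\Sigma p_j$ has the law of

$$
f(w)=(p_j+r_jw)^T\Sigma(p_j+r_jw)-p_j^T\Sigma p_j,\qquad r_j^2=1-\|p_j\|^2,
$$

where, given $F$ and $p_j$, the vector $w$ is uniform on the unit sphere of $F^\perp$. The function $f$ is 2-Lipschitz, with mean $-r_j^2\operatorname{tr}(P_F\Sigma)/\dim F^\perp=O(m/n)$. By (S3), the event

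$$
A_n=\Big\{\max_{j\le n}|s_j-p_j^T\Sigma p_j|>t\Big\}
$$

satisfies $Q(A_n)\le\exp(-nt^2/8+o(n))$.

If $d_m<d<t^2/8$, the probabilities $P(A_n\cap\{L_n\le e^{nd}\})\le e^{nd}Q(A_n)$ are summable. The Borel–Cantelli lemma and (S4) yield

$$
\limsup_n\max_{j\le n}|s_j-p_j^T\Sigma p_j|\le\sqrt{8d_m}\quad P\text{-a.s.} \tag{S5}
$$

*Step 3: the component in $F$.* The Gram matrix of $e_0,z_1/\sqrt n,\dots,z_m/\sqrt n$ tends a.s. to the identity. Moreover,

$$
\frac1n\sum_{l\le m}(u_j^Tz_l)^2\le\frac{u_j^TGu_j}{nC_m}=\frac{C_{n,j}}{C_m}.
$$

Hence $\|p_j-u_j(0)e_0\|\le(C_{n,j}/C_m)^{1/2}+o(1)$, uniformly in $j$. Since $e_0^T\Sigma e_0=0$,

$$
|p_j^T\Sigma p_j|\le2(C_{n,j}/C_m)^{1/2}+o(1).
$$

Together with (S2) and (S5), this gives, almost surely,

$$
\limsup_n\max_{k\le n}\mathcal E_n(k)\le\sqrt{8d_m}+2\sqrt{C_J/C_m}+\sup_{j>J}|\rho_j|.
$$

Let $J\to\infty$ and then $m\to\infty$. The remaining assertions follow from $\|\rho-\rho\Pi_k\|=\sup_{j>k}|\rho_j|$. ∎

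### S.2.2. Proof of Proposition 2

Fix an eigenbasis of $\rho$, with eigenvalues $\varrho_l\to0$. Assume that $\sum_{\varrho_l>0}\varrho_l^2=\infty$. Otherwise, use the negative eigenvalues with weights $|\varrho_l|$, and replace $\Sigma$ by $-\Sigma$, which has the same spectrum.

The standardized coordinates are independent Gaussian AR(1) processes, so $z_l\sim N(0,T_l)$ with $T_l=(\varrho_l^{|i-i'|})$. We assign their variances $c_l$ in stages, starting with $c_1=1$.

At stage $q\ge2$, put $\epsilon=2^{-q}$, and suppose that a set $\mathcal I$ of $d$ indices has been treated. Choose $n$, larger than at the previous stage, with $k_n>d$ and $\cos(\pi(d+1)/(n+1))>1-\epsilon$. For a finite set $\mathcal B$ of new indices with $0<\varrho_l\le\delta\le1/2$, put

$$
V=\sum_{l\in\mathcal B}\varrho_l^2,\qquad W=\frac1{2V}\sum_{l\in\mathcal B}\varrho_l(z_lz_l^T-I).
$$

We have $\|T_l-I-2\varrho_l\Sigma\|\le4\varrho_l^2$ and $\mathrm E\|z_lz_l^T-T_l\|_2^2\le2n^2$. Hence

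$$
\mathrm E\|W-\Sigma\|\le2\delta+n/\sqrt{2V}.
$$

By divergence of the series, $\mathcal B$ can be chosen so that $\|W-\Sigma\|\le\epsilon$ with probability at least $1-\epsilon$.

Let $\lambda_*$ be the smallest positive eigenvalue of $G_{\mathcal I}=\sum_{l\in\mathcal I}c_lz_lz_l^T$. Choose $\tau>0$ so small that $P(\tau>\epsilon\lambda_*)\le\epsilon$, and set $c_l=\tau\varrho_l/(2V)$ on $\mathcal B$.

Next perturb these values to make all assigned variances distinct, give a new small variance to the first untreated index, and cap the total variance of all later stages. By Markov's inequality, this can be done so that these contributions change $G/\tau$ by at most $\epsilon$, with probability at least $1-\epsilon$. Since $\tau$ may be arbitrarily small, all earlier caps can be respected. After reordering, the resulting $C$ satisfies A1.

With probability at least $1-3\epsilon$, the matrix $G/\tau$ differs by a multiple of $I$ from

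$$
A=G_{\mathcal I}/\tau+\Sigma+\Delta,\qquad\|\Delta\|\le2\epsilon.
$$

As $G_{\mathcal I}\ge0$ has rank at most $d$, Weyl's inequalities place the $(d+1)$th eigenvalue of $A$ in $[1-3\epsilon,2]$. Its eigenvector $u=u_{d+1}$ therefore satisfies

$$
\|G_{\mathcal I}u\|\le4\tau,\qquad u^TG_{\mathcal I}u\le\|G_{\mathcal I}u\|^2/\lambda_*\le16\epsilon\tau.
$$

It follows that $s_{d+1}\ge1-21\epsilon$. By the Borel–Cantelli lemma, $\limsup_n\|\widetilde\rho_{k_n}\|\ge1$ a.s. ∎

### S.2.3. Proof of Proposition 3

*(i)* Stationary square-integrable martingale differences in a Hilbert space have partial sums $o(\sqrt n(\ln n)^\beta)$ a.s., by martingale convergence and Kronecker's lemma. This applies to

$$
M_n=\sum_{i=0}^{n-2}X_i\otimes\varepsilon_{i+1},\qquad
M_n'=\sum_{i=0}^{n-1}\big[X_i\otimes X_i-\rho(X_{i-1}\otimes X_{i-1})\rho-C_\varepsilon\big].
$$

The second martingale is that of Bosq (2000, Chapter 4). By A3, $\|X_{n-1}\|^2=o(\sqrt n)$ a.s. Also,

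$$
(1-\|\rho\|^2)\,n\|\mathcal C_n-C\|\le\|M_n'\|+\|X_{n-1}\|^2+\|X_{-1}\|^2.
$$

Thus $C_{n,k_n}\ge C_{k_n}/2$ eventually. For $\phi=\phi_{n,j}$, the autoregressive equation gives

$$
s_j=\langle\rho\phi,\phi\rangle+\frac{\langle M_n\phi,\phi\rangle-\langle X_{n-1},\phi\rangle\langle\rho X_{n-1},\phi\rangle}{nC_{n,j}}.
$$

The fraction tends to zero uniformly in $j\le k_n$. For $j>J$, orthogonality to $\phi_{n,1},\dots,\phi_{n,J}$ gives $\|\Pi_J\phi_{n,j}\|\to0$ uniformly. The right-hand side of (S2) is therefore at most $2\sup_{j>J}|\rho_j|$. Let $J\to\infty$.

*(ii)* Write $H$ as an orthogonal sum of planes indexed by $q\ge1$. On plane $q$, set

$$
\delta=2^{-q-1},\qquad \rho=\operatorname{diag}(\delta,0),\qquad S=\delta N^{1/4},
$$

where the integers $N=N_q$ will increase rapidly. In particular, $\|\rho\|=1/4$.

Innovations on different planes are independent. On plane $q$, the innovation vanishes with probability $1-1/N$. Otherwise it is uniform on the eight points $S(\pm1,\pm1)$ and $S(\pm(1-2\delta),\pm1)$.

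The $L^4$ norms of these components are at most $\sqrt2\delta$, and are summable. The eigenvalues of $C$ on plane $q$ are

$$
\delta^2N^{-1/2}\qquad\text{and}\qquad\frac{1-2\delta+2\delta^2}{1-\delta^2}\,\delta^2N^{-1/2},
$$

where the fraction lies in $(1/2,1)$. Thus A1–A3 hold. Put $k_n=2q$ for $N_q\le n<N_{q+1}$. If $\sup_{n\ge N_q}\epsilon_n\le\delta^2/2$ for each $q$, then $C_{k_n}\ge\epsilon_nn^{-1/2}$.

Let $A_q$ be the event that plane $q$ has exactly two non-zero innovations during $[-N,2N)$, namely $S(1,1)$ at some time $i\in[0,N/2)$, and $S(1-2\delta,1)$ at some time $n-1\in[N,2N)$. These events are independent, with probabilities bounded away from zero. Hence infinitely many occur a.s.

On $A_q$, at this sample size $n$, plane $q$ contributes $W+o(1)$ to $G/S^2$ as $N\to\infty$, where

$$
W=xx^T+yy^T,\qquad y=e_i+e_{n-1},\qquad x=\sum_{t=i}^{n-1}\delta^{t-i}e_t+(1-2\delta)e_{n-1}.
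$$

Since $x=y+\delta(e_{i+1}-2e_{n-1})+O(\delta^2)$, the non-zero eigenvalues of $W$ are $4+O(\delta)$ and $\frac32\delta^2+O(\delta^3)$. Its second eigenvector is

$$
\pm(e_i+e_{i+1}-e_{n-1})/\sqrt3+O(\delta).
$$

The earlier planes have bounded scores. By the ergodic theorem, with probability tending to one as $N\to\infty$, their contribution to $G$ has $2q-2$ non-zero eigenvalues of order $N$ for every $n\in[N,2N]$. Its range $F$ then satisfies $\max_t\|P_Fe_t\|=O(N^{-1/2})$. As $x$ and $y$ have $\ell^1$ norm at most 3, their projections onto $F$ tend to zero. The later planes contribute an expected trace at most $N\sum_{q'>q}N_{q'}^{-1/2}$.

Choose the $N_q$ recursively, growing fast enough for the following to hold on $A_q$, outside an event of probability $2^{-q}$. The matrix $G/S^2$ is within $\delta^3$ of a sum of two matrices with orthogonal ranges. The first has $2q-2$ non-zero eigenvalues, all above 10, and the second is within $\delta^3$ of $W$.

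The Davis–Kahan theorem now gives $s_{2q}=1/3+O(\delta)$. Hence $\limsup_n\|\widetilde\rho_{k_n}\|\ge1/3$ a.s., whereas $\|\rho\|=1/4$. ∎

## S.3. Proofs of the rate results

In this section and the next, the process may vary with $n$ within $\mathcal P$. Asymptotic statements proved along arbitrary sequences are then uniform. Write $\omega=\omega_n$, fix $1/(2b)<\alpha<\alpha'<1/2$, and put

$$
m=\lfloor n^\alpha\rfloor,\qquad J=\lfloor n^{\alpha'}\rfloor,\qquad Z=(z_1,\dots,z_m),\qquad G_>=\sum_{l>m}C_lz_lz_l^T.
$$

Constants $K,c$ depend only on $a,b,R,\bar\rho,\alpha,\alpha'$, and $n$ is large. The $z_l$ are independent $N(0,T_l)$ vectors, with $T_l=(\rho_l^{|i-i'|})\le\tau I$ and $\tau=(1+\bar\rho)/(1-\bar\rho)$. Lemmas 1–4 are proved in Section S.4. The event $\Omega_n$, of probability $1-O(n^{-3})$, is that of Lemma 2.

### S.3.1. Proof of Proposition 4

*Step 1: the components $j\le J$.* By Lemma 3, uniformly on $\Omega_n$,

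$$
s_j-\rho_j=Y_j+o(\omega),\qquad Y_j=z_j^T(\Sigma-\rho_jI)z_j/n.
$$

The $Y_j$ are independent, and

$$
nY_j=\sum_{i=0}^{n-2}z_j(i)\big[z_j(i+1)-\rho_jz_j(i)\big]-\rho_jz_j(n-1)^2.
$$

This quadratic form has mean $-\rho_j$ and variance $n(1-\rho_j^2)+O(\sqrt n)$. Lemma 1 gives, for fixed $t>0$ and uniformly in $j$,

$$
P(|Y_j|>t\omega)=n^{-t^2/(2-2\rho_j^2)+o(1)}. \tag{S6}
$$

*Step 2: the later eigenvectors are nearly orthogonal to $F_0=\operatorname{span}(z_1,\dots,z_m)$.* Let $U=(u_{J+1},\dots,u_n)$ and $B=Z^TU$. Multiplying the eigenvalue equations by $Z^T$ gives

$$
Z^TZ\operatorname{diag}(C_l)_{l\le m}\,B+Z^TG_>U=nB\operatorname{diag}(C_{n,j})_{J<j\le n}.
$$

On $\Omega_n$, Lemma 3 gives $C_{n,J}\le2C_J\le C_m/4$. By Lemma 2,

$$
\tfrac12nC_m\|B\|\le\tfrac14nC_m\|B\|+Kn\sqrt m\,C_m.
$$

Hence $\|B\|\le K\sqrt m$, and

$$
\|P_{F_0}U\|\le K\sqrt{m/n}. \tag{S7}
$$

*Step 3: resampling by a rotation.* Put $\Gamma=e_0e_0^T+e_{n-1}e_{n-1}^T$. Then

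$$
(1-\rho_l^2)T_l^{-1}=(1+\rho_l^2)I-2\rho_l\Sigma-\rho_l^2\Gamma. \tag{S8}
$$

Define $M_s=\sum_{l>m}\rho_l^s(1-\rho_l^2)^{-1}z_lz_l^T$ for $s=1,2$. These series converge a.s., since $b>1$. By Kakutani's theorem, $\mathbf z=(z_l)_{l>m}$ has a density $\mathfrak p$ with respect to the standard Gaussian product measure, and

$$
\mathfrak p(\mathbf z)\propto\exp\{\operatorname{tr}(\Sigma M_1)+\tfrac12\operatorname{tr}(\Gamma M_2)-\operatorname{tr}M_2\}.
$$

Let $\mathcal G$ be the group of orthogonal matrices fixing $F_0$ pointwise. Given the data, draw $O\in\mathcal G$ with Haar density proportional to $e^{\Psi(O)}$, where

$$
\Psi(O)=\operatorname{tr}(\Sigma OM_1O^T)+\tfrac12\operatorname{tr}(\Gamma OM_2O^T).
$$

Given $Z$, the sequence $O\mathbf z$ has the law of $\mathbf z$. Indeed, the pair $(\mathbf z,O)$ has density $\mathfrak p(\mathbf z)\mathfrak p(O\mathbf z)/\int\mathfrak p(O'\mathbf z)\,dO'$. Both this density and the reference measure are invariant under $(\mathbf z,O)\mapsto(O\mathbf z,O^{-1})$.

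Consequently, the variables $s_j'=(Ou_j)^T\Sigma Ou_j$ have the joint law of the $s_j$. On $\Omega_n$, Lemma 2 and $\alpha b>1/2$ give

$$
|\Psi(O)-\Psi(O')|\le Knm^{-b}\|O-O'\|_1\le\sqrt n\,\|O-O'\|_1. \tag{S9}
$$

*Step 4: the components $j>J$.* Condition on data in $\Omega_n$. Take $j>J$ and $\mathcal I\subset\{J+1,\dots,n\}\setminus\{j\}$, with $|\mathcal I|\le n/\ln n$. Let $F=F_0+\operatorname{span}(u_i:i\in\mathcal I)$.

Write a vector of $F$ as $y=y_0+y_1$, according to this sum. By (S7),

$$
\|y\|\ge\|(I-UU^T)y_0\|\ge\tfrac12\|y_0\|,\qquad |u_j^Ty|=|u_j^Ty_0|\le K\sqrt{m/n}\,\|y_0\|.
$$

Thus $u_j=p+rf$, where $p\in F$, $\|p\|\le K\sqrt{m/n}$, $r^2=1-\|p\|^2$, and $f$ is a unit vector orthogonal to $F$.

Now condition also on $O|_F$, which determines $(s_i')_{i\in\mathcal I}$, and suppose that $|s_i'|\le t\omega$ for all $i\in\mathcal I$. With $w=Of$,

$$
s_j'=r^2w^T\Sigma w+2r(Op)^T\Sigma w+O(m/n).
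$$

Suppose first that $w$ is uniform on the unit sphere of $(OF)^\perp$. By (S3), the middle term is at most $2\|p\|n^{-1/4}=o(\omega)$ in absolute value, outside an event of probability $2e^{-c\sqrt n}$. The last term is also $o(\omega)$. The compression $A$ of $\Sigma$ to $(OF)^\perp$ satisfies

$$
\|A\|\le1,\qquad 2\operatorname{tr}A^2=n+o(n),\qquad \operatorname{tr}A=-\sum_{i\in\mathcal I}s_i'+O(m)=o(n\omega).
$$

By Lemma 1, the set of $w$ for which $|s_j'|>t\omega$ has uniform measure $n^{-t^2/2+o(1)}$. Lemma 4 and (S9) transfer this estimate to the actual conditional law:

$$
P\big(|s_j'|>t\omega\mid\text{data},\,O|_F\big)=n^{-t^2/2+o(1)}, \tag{S10}
$$

uniformly over the conditioning just described.

Taking $\mathcal I=\emptyset$ in (S10) gives

$$
P\Big(\max_{J<j\le k}|s_j|>t\omega\Big)\le k\,n^{-t^2/2+o(1)}+O(n^{-3}). \tag{S11}
$$

For $k\ge2J$, apply (S10) successively with $\mathcal I=\{J+1,\dots,j-1\}$ to obtain

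$$
P\Big(\max_{J<j\le k}|s_j|\le t\omega\Big)\le\big(1-n^{-t^2/2+o(1)}\big)^{\lfloor k/\ln n\rfloor}+O(n^{-3}). \tag{S12}
$$

*Step 5: conclusion.* With $\Delta_n$ as in Lemma 3, (S1) gives

$$
\Big|\mathcal E_n(k)-\max_{j\le k}|s_j-\rho_j|\Big|\le\Delta_n+\frac1{n-1}.
$$

Also $\sup_{j>J}|\rho_j|=o(\omega)$. The probability bound in (i) follows from Lemma 3, (S6) and (S11), with $t=3$. For $k\ge n^{1/(2b)}$, we have $\|\rho-\rho\Pi_k\|\le Rn^{-1/2}=o(\omega)$. The almost sure rates follow from the Borel–Cantelli lemma and the Gaussian bound $\|X_{n-1}\|=O(\sqrt{\ln n})$ a.s.

For (ii), pass to a subsequence on which $\ln k_n/\ln n\to\kappa\in[1/(2b),1]$. We claim that

$$
\omega^{-1}\max_{j\le k_n}|s_j-\rho_j|\longrightarrow\sqrt{2\kappa}\quad\text{in probability}.
$$

The upper bound follows from (S6) and (S11). If $\kappa\ge1/2$, the lower bound follows from (S12). If $\kappa<1/2$, choose $\alpha'>\kappa$ and apply (S6) to the independent $Y_j$ with $k_n/2<j\le k_n$, for which $\rho_j\to0$.

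Since $\Delta_n=o_P(\omega)$, the ratio $\|\widetilde\rho_{k_n}-\rho\|/\omega$ has the same limit. By (i), this ratio is bounded outside an event of probability $O(n^{-3})$, and it never exceeds $3/\omega$. Convergence in mean follows. ∎

### S.3.2. Proof of Proposition 5

The upper bound is Proposition 4(ii). For the lower bound, fix any admissible $C$. Choose $t>0$ and $\kappa$ with $t^2/2<\kappa<1/(2b)$, and put $k=\lfloor n^\kappa\rfloor$.

Let $\rho_j=\pm t\omega$, with independent uniform signs, for $j\le k$, and let $\rho_j=0$ otherwise. For large $n$, all these models belong to $\mathcal P$. If $\|\widehat\rho-\rho\|<t\omega$, then the numbers $\langle\widehat\rho\phi_j,\phi_j\rangle$ identify all $k$ signs.

By independence and (S8), the rule maximizing the probability of identifying all signs uses the sign of $z_j^T\Sigma z_j$ for each $j$. This statistic has mean $\pm(n-1)t\omega$ and variance $n+o(n)$. By Lemma 1, it errs with probability $n^{-t^2/2+o(1)}$. Hence, under the prior, every estimator satisfies

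$$
P(\|\widehat\rho-\rho\|<t\omega)\le\big(1-n^{-t^2/2+o(1)}\big)^k\longrightarrow0.
$$

The minimax risk is therefore at least $(1-o(1))t\omega$. Let $t\uparrow b^{-1/2}$. ∎

## S.4. Auxiliary results on quadratic forms and empirical eigenvectors

**Lemma 1.** *Let $A=A_n$ be symmetric of order $N\sim n$, with $\|A\|=O(1)$ and $2\operatorname{tr}A^2/n\to v>0$. For a standard Gaussian vector $g$, fixed $t>0$ and either sign,*

$$
P\big(\pm(g^TAg-\operatorname{tr}A)>tn\omega\big)=n^{-t^2/(2v)+o(1)}.
$$

*If $\operatorname{tr}A=o(n\omega)$ and $w$ is uniform on the unit sphere, the same estimate holds for $P(|w^TAw|>t\omega)$.*

*Proof.* Diagonalizing $A$ shows that, for each real $\lambda$,

$$
\ln\mathrm Ee^{\lambda\omega(g^TAg-\operatorname{tr}A)}=\lambda^2\omega^2\operatorname{tr}A^2+O(n\omega^3)=(\lambda^2v/2+o(1))\ln n.
$$

Apply the Gärtner–Ellis theorem at speed $\ln n$. For the last assertion, write $w=g/\|g\|$, and note that $P(|\|g\|^2/n-1|>\epsilon)$ is exponentially small for each $\epsilon>0$. ∎

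Define

$$
\eta_{ll'}=\frac{z_l^Tz_{l'}}n-\mathbf 1_{l=l'},\qquad
\zeta_{ll'}=\frac{z_l^T\Sigma z_{l'}}n-\rho_l\mathbf 1_{l=l'},\qquad
\chi_l=1+\ln^+(l/n).
$$

**Lemma 2.** *There is an event $\Omega_n$ of probability $1-O(n^{-3})$ on which $|\eta_{ll'}|+|\zeta_{ll'}|\le K\omega\chi_l\chi_{l'}$ for all $l,l'$, and*

$$
Z^TZ\ge\frac n2I,\qquad \|Z^TG_>\|\le Kn\sqrt m\,C_m,\qquad
\Big\|\sum_{l>m}|\rho_l|z_lz_l^T\Big\|\le Knm^{-b}.
$$

*Proof.* The variables $n\eta_{ll'}$ and $n\zeta_{ll'}$ have means of size at most one. Up to additive constants, they are quadratic forms of bounded norm in at most $2n$ standard normals. By Bernstein's inequality, $\eta_{ll'}$ and $\zeta_{ll'}$ each deviate from their means by more than $t$ with probability at most $2e^{-cn\min(t,t^2)}$.

At $t=K\omega\chi_l\chi_{l'}$, this probability is at most $2(nll')^{-3}$ for large $K$, because $\chi_l\ln n\ge\ln\max(l,n)$. Summation proves the first assertion. The bound on $Z^TZ$ follows since $m\omega\to0$.

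Next, let $Y$ have independent centred Gaussian columns, with covariances at most $\tau I$. For deterministic $A,B$, with probability at least $1-e^{-t^2/2}$,

$$
\|AYB\|\le\sqrt\tau\big(\|A\|_2\|B\|+\|A\|\|B\|_2+t\|A\|\|B\|\big). \tag{S13}
$$

For standard Gaussian entries, this is the Chevet–Gordon bound combined with Gaussian concentration (Halko et al., 2011, Propositions 10.1 and 10.3). Anderson's inequality extends it to smaller covariances, and monotone convergence extends it to countably many columns with diagonal $B$.

Take $A=I$, $Y=(z_l)_{l>m}$, $B=\operatorname{diag}(\sqrt{c_l})$ and $t=\sqrt n$. This gives

$$
\Big\|\sum_{l>m}c_lz_lz_l^T\Big\|\le K\Big(n\max_{l>m}c_l+\sum_{l>m}c_l\Big).
$$

The choice $c_l=|\rho_l|$ proves the last bound of the lemma. The choice $c_l=C_l\le C_m(m/l)^a$ gives $\|G_>\|\le KnC_m$.

The first assertion also gives $\operatorname{tr}G_>\le Kn\sum_{l>m}C_l\chi_l^2\le KnmC_m$. Hence $\|G_>\|_2\le Kn\sqrt m\,C_m$. Finally, $Z$ is independent of $G_>$, so (S13) applies with $A=G_>$, $Y=Z$, $B=I$ and $t=\sqrt m$. ∎

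**Lemma 3.** *On $\Omega_n$, uniformly in $j\le J$, we have $C_{n,j}\le2C_j$ and $s_j-\rho_j=Y_j+o(\omega)$. Moreover,*

$$
\Delta_n:=\max_{k\le n}\Big\|\sum_{j\le k}\rho_j(\phi_{n,j}\otimes\phi_{n,j}-\phi_j\otimes\phi_j)\Big\|
$$

*satisfies $\Delta_n\le K\omega$ on $\Omega_n$, and $\Delta_n=o_P(\omega)$.*

*Proof.* Put $\delta_n=\omega J\ln(2J)\to0$. For $l\ne j$, Assumption B2 gives

$$
\gamma_{jl}:=\frac{C_l}{|C_j-C_l|}\le\min\{1,(j/l)^a\}\frac{j\vee l}{|j-l|},\qquad
h_{jl}:=\frac{\sqrt{C_jC_l}}{|C_j-C_l|}\le\Big(\frac{j\wedge l}{j\vee l}\Big)^{a/2}\frac{j\vee l}{|j-l|}.
$$

It also gives $|C_j-C_l|\ge C_j/(2j)$. Consequently, for $j\le J$,

$$
\sum_{l\ne j}\gamma_{jl}\chi_l^2\le Kj\ln(2j),\qquad
\sum_{l\ne j}h_{jl}^2\chi_l^2\le Kj^2,\qquad
|\rho_l-\rho_j|\gamma_{jl}\le4R. \tag{S14}
$$

*Eigenvalues.* Let $v$ be a unit eigenvector of $C+t(\mathcal C_n-C)$, $0\le t\le1$, whose eigenvalue satisfies $|\lambda-C_j|\le C_j/(4j)$. Set $y_l=\sqrt{C_l}\langle v,\phi_l\rangle$. The sum $\Theta=\sum_l\chi_l|y_l|$ is positive, and finite by the Cauchy–Schwarz inequality. The eigenvalue equation reads

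$$
(\lambda-C_l)y_l=tC_l\sum_{l'}\eta_{ll'}y_{l'}. \tag{S15}
$$

For $l\ne j$, we have $|\lambda-C_l|\ge|C_j-C_l|/2$, and so $|y_l|\le K\omega\gamma_{jl}\chi_l\Theta$. By (S14), $\sum_{l\ne j}\chi_l|y_l|\le K\delta_n\Theta$. Hence $\Theta\le2|y_j|$, and

$$
|y_l|\le K\omega\gamma_{jl}\chi_l|y_j|\quad(l\ne j),\qquad \sum_{l\ne j}\chi_l|y_l|\le K\delta_n|y_j|. \tag{S16}
$$

Equation (S15) with $l=j$ now gives $|\lambda-C_j|\le K\omega C_j<C_j/(4j)$. The $j$th eigenvalue is continuous in $t$ and starts at $C_j$, so it never leaves this interval. Thus $C_{n,j}\le2C_j$, and (S16) holds for $v=\phi_{n,j}$.

*Coefficients.* The vector $u_j$ is proportional to $\sum_ly_lz_l$. Rescaling so that $y_j=1$,

$$
s_j-\rho_j=\frac{\sum_l(\rho_l-\rho_j)y_l^2+\sum_{l,l'}y_ly_{l'}(\zeta_{ll'}-\rho_j\eta_{ll'})}{\sum_ly_l^2+\sum_{l,l'}y_ly_{l'}\eta_{ll'}}.
$$

By (S14) and (S16), the numerator is $\zeta_{jj}-\rho_j\eta_{jj}+O(\omega\delta_n)$, and the denominator is $1+O(\delta_n)$. Since $\zeta_{jj}-\rho_j\eta_{jj}=Y_j=O(\omega)$, the expansion follows.

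*Eigenvectors.* Put $v_{lj}=\langle\phi_{n,j},\phi_l\rangle$, with signs chosen so that $v_{jj}\ge0$. From (S15) and (S16),

$$
|v_{lj}|\le2h_{jl}\big(|\eta_{lj}|+K\omega\delta_n\chi_l\big)\le K\omega h_{jl}\chi_l,\qquad l\ne j. \tag{S17}
$$

Let $A$ be the matrix with entries $\rho_j(v_{lj}-\mathbf 1_{l=j})$, for $l\ge1$ and $j\le J$. The identity

$$
\phi_{n,j}\otimes\phi_{n,j}-\phi_j\otimes\phi_j=\phi_{n,j}\otimes(\phi_{n,j}-\phi_j)+(\phi_{n,j}-\phi_j)\otimes\phi_j
$$

and orthonormality give $\Delta_n\le2\|A\|+2RJ^{-b}$. The last term is $o(\omega)$.

Since $1-v_{jj}\le\sum_{l\ne j}v_{lj}^2\le K\omega^2j^2$, the diagonal of $A$ has norm at most $K\omega^2J=o(\omega)$.

Consider the off-diagonal entries in columns $j\ge L$. Those with $j/2\le l\le2j$ are at most $K\omega j^{1-b}/|j-l|$ in absolute value. Their row and column sums are at most $K\omega L^{(1-b)/2}$, which bounds their operator norm by Schur's test. The remaining entries have squared Hilbert–Schmidt norm at most $K\omega^2\sum_{j\ge L}j^{1-2b}$. These columns therefore contribute at most $K\omega L^{(1-b)/2}$. Taking $L=1$ proves $\Delta_n\le K\omega$.

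For fixed $L$, use the first bound in (S17) and $\mathrm E\eta_{lj}^2\le K/n$. On $\Omega_n$, the off-diagonal entries in columns $j<L$ have expected squared Hilbert–Schmidt norm at most

$$
KL^3(n^{-1}+\omega^2\delta_n^2)=o(\omega^2).
$$

Letting $n\to\infty$ and then $L\to\infty$ proves $\Delta_n=o_P(\omega)$. ∎

**Lemma 4.** *Let $O\in\mathcal G$ have Haar density proportional to $e^\Psi$, where $|\Psi(O)-\Psi(O')|\le\sqrt n\|O-O'\|_1$. Let $F\supset F_0$ have dimension $o(n)$, and let $f\perp F$ be a unit vector. Given $O|_F$, any subset of the unit sphere of $(OF)^\perp$ with uniform measure $n^{-\theta+o(1)}$ contains $Of$ with conditional probability $n^{-\theta+o(1)}$.*

*Proof.* Let $\sigma$ be the uniform measure on that sphere, and let $\pi$ be the conditional density of $Of$. Up to a constant, $\pi(w)$ is the invariant average of $e^\Psi$ over the coset on which $O|_F$ has the given value and $Of=w$.

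A plane rotation $V$ of $(OF)^\perp$ carrying $w$ to $w'$, extended by the identity, maps this coset onto that of $w'$ and preserves the invariant measure. It satisfies $\|VO-O\|_1=2\|w-w'\|$. Hence $\ln\pi$ is $2\sqrt n$-Lipschitz.

Put $\ell=\int\ln\pi\,d\sigma$. By (S3), for large $n$ and all real $s$,

$$
\int\pi^s\,d\sigma\le e^{s\ell+3s^2}.
$$

The case $s=1$ and Jensen's inequality give $-3\le\ell\le0$. Thus every fixed positive or negative moment of $\pi$ is bounded. By Hölder's inequality, for each $\epsilon\in(0,1)$ and every measurable set $A$,

$$
c_\epsilon\,\sigma(A)^{1+\epsilon}\le\int_A\pi\,d\sigma\le K_\epsilon\,\sigma(A)^{1-\epsilon}.
$$

Since $\epsilon$ is arbitrary, the lemma follows. ∎
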